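# One Induction Suffices: A Short Proof of the Convergence Rate of Nested Multi-Time-Scale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Lin and Peng proposed a nested multi-time-scale (NMTS) algorithm for likelihood-free parameter estimation. Their main theorem bounds its mean error by $O(\beta_k/\alpha_k+\sqrt{\alpha_k/N})$, where $\alpha_k,\beta_k$ are the step sizes and $N$ is the batch size. We prove this rate from two one-step inequalities and a single induction. The argument needs no prior stability or convergence result, no limiting differential equation and no weighted Lyapunov function. It gives a stronger bound, in $\mathbb L^2$ and uniformly in $N$. When $\beta_k=\beta_0/k$, the statement as printed is false for small $\beta_0$. We determine the exact condition that is missing and prove the rate under it.

## 1 Introduction

Many stochastic models can be simulated although their likelihood cannot be written down. Simulation often yields unbiased estimators of the density and of its parameter gradient, but their quotient is a biased estimator of the score. Li, Lin and Peng (2024), hereafter LLP, avoid the quotient with the NMTS algorithm. A fast recursion tracks the score, and a slow projected recursion updates the parameter $\lambda_k$.

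Their main result is Theorem 18, "Faster convergence". For $\alpha_k=\alpha_0k^{-a}$ and $\beta_k=\beta_0k^{-b}$ with $\frac12<a<b\le1$, it states that

$$
\mathbb E\|\lambda_k-\bar\lambda^M\|=O\Big(\frac{\beta_k}{\alpha_k}\Big)+O\Big(\sqrt{\frac{\alpha_k}{N}}\Big). \tag{1}
$$

Here $\bar\lambda^M$ maximizes an objective whose Hessian has all eigenvalues below $-K_L<0$.

LLP reach (1) in stages. They bound the fast iterate in mean square and then along sample paths. They next prove almost sure convergence by the ordinary differential equation (ODE) method, and use it to control the projection. Finally, they solve the two error recursions with an imported fixed-point technique and summation lemma.

These stages can be avoided by bounding both root-mean-square errors at once. Suppose both are within fixed multiples of the target rate at step $k$. Then the parameter moves by only $\beta_k$ times that rate, which the fast contraction of order $\alpha_k$ absorbs. The slow contraction absorbs the tracking error, provided the slow error is allowed a large enough multiple. So the same bounds hold at step $k+1$.

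The paper makes three contributions.

- **A short proof of the rate.** Theorem 4 strengthens (1). Its complete proof, in Appendix A, rests on Minkowski's inequality, the bias–variance identity and the nonexpansiveness of projections.
- **The exact range of validity.** For $b<1$ we obtain (1) with no added hypothesis. For $b=1$ and fixed $N$ we obtain it whenever $K_L\beta_0\ge\min\{1-a,a/2\}$. For every smaller value of $K_L\beta_0$ we give a counterexample.
- **Strong convergence without ODEs.** The same one-step inequalities also give almost sure convergence.

Section 2 discusses earlier work, Section 3 recalls the algorithm, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Works

**Likelihood-free parameter estimation.** Peng et al. (2020) maximize a simulated likelihood using the quotient of two unbiased estimators. The ratio-free algorithm studied here, its assumptions and the rate (1) are due to LLP. Their analysis builds on Jiang et al. (2023) and Hu et al. (2024). We keep their error variables and their use of root-mean-square errors.

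**Multi-time-scale algorithms.** The closest proofs are the finite-time analyses of unprojected two-time-scale schemes.

- Doan (2023) proves a uniform moment bound. He then sums a recursion for a Lyapunov function in which the fast error has weight proportional to $\beta_k/\alpha_k$.
- Chandak, Haque and Bambos (2025) also prove a moment bound first, and then solve the fast and slow recursions in turn. They note that the $\beta_k/\alpha_k$ term disappears when the slow update is noiseless.
- Chandak (2025) removes that term even with slow noise. He solves a weighted Lyapunov recursion, substitutes the result into the fast recursion, and closes an induction for boundedness.

The removability of $\beta_k/\alpha_k$ is therefore known. These rate results take $b=1$ and assume a lower bound on $\beta_0$. They also allow noise in the slow update, which NMTS does not have. Setting that noise to zero still leaves the stages just listed, and our contribution is to replace those stages with one induction.

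The ingredients of that induction have precedents. Verifying a guessed rate inductively is standard for a single recursion (Nemirovski et al., 2009), and Chen, Xu and Zhang (2025) do so for a weighted two-time-scale Lyapunov function. Confining two coupled errors to a rectangle is the idea behind max-type small-gain arguments (Jiang, Mareels and Wang, 1996). Olshevsky and Gharesifard (2022) apply small-gain reasoning to actor–critic methods.

Vidyasagar (2026) proves almost sure convergence without ODEs through a composite Lyapunov function. Faster rates for the slow iterate under local linearity are studied by Han et al. (2024) and Sarkar and Aggarwal (2026), and we do not pursue them.

## 3 Problem Setting and Algorithm

Let $Y_1,\dots,Y_T$ be observations from a density $p(\cdot\mid\theta)$, with $\theta\in\mathbb R^d$. One simulation run at $\theta$ gives unbiased estimators $G_1\in\mathbb R^d$ of $\nabla_\theta p(Y_t\mid\theta)$ and $G_2\in\mathbb R$ of $p(Y_t\mid\theta)$.

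### 3.1 Posterior Density Estimation

A variational family $q_\lambda$, $\lambda\in\Lambda$, is reparameterized as $\theta(u;\lambda)$. Outer samples $u_1,\dots,u_M$ are drawn once and then held fixed. For each block $j=(m,t)$, evaluate the following at $\theta=\theta(u_m;\lambda)$, with $p(\theta)$ denoting the prior:

$$
p_j(\lambda)=p(Y_t\mid\theta),\qquad h_j(\lambda)=\nabla_\theta\log p(Y_t\mid\theta),\qquad B_m(\lambda)=\nabla_\theta\log\frac{p(\theta)}{q_\lambda(\theta)}.
$$

With $A_m(\lambda)=\nabla_\lambda\theta(u_m;\lambda)$, $D=(D_j)_j$ and $h=(h_j)_j$, put

$$
S(\lambda,D)=\frac1M\sum_{m=1}^MA_m(\lambda)\Big(\sum_{t=1}^TD_{(m,t)}+B_m(\lambda)\Big),\qquad F(\lambda)=S(\lambda,h(\lambda)).
$$

Starting from given $\lambda_1\in\Lambda$ and $D_1$, the NMTS algorithm is

$$
D_{k+1,j}=D_{k,j}+\alpha_k(G_{1,k,j}-G_{2,k,j}D_{k,j}),\qquad
\lambda_{k+1}=\Pi_\Lambda\big(\lambda_k+\beta_kS(\lambda_k,D_k)\big). \tag{2}
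$$

Here $\Pi_\Lambda$ is the Euclidean projection. Let $\mathcal F_k$ be generated by the iterates up to time $k$. The estimators $G_{1,k,j}$ and $G_{2,k,j}$ average $N$ runs at $\theta(u_m;\lambda_k)$ that are i.i.d. given $\mathcal F_k$. Different blocks may share runs.

### 3.2 Maximum Likelihood Estimation

This is the case $M=1$, $\theta(u;\lambda)=\lambda$ and $B_1=0$. The field $F$ is then the gradient of the log-likelihood.

## 4 Theoretical Results

Stacked vectors carry the norm $\|D\|^2=M^{-1}\sum_j\|D_j\|^2$, which for fixed $M$ is a constant multiple of the Euclidean norm. We write $\|V\|_{\mathbb L^2}=(\mathbb E\|V\|^2)^{1/2}$. Expectations are conditional on the outer samples, except in Remark 6.

**Assumption 1.**

1. $\Lambda$ is compact and convex, and $A_m$, $B_m$ and $h_j$ are Lipschitz on $\Lambda$.
2. There is $\epsilon>0$ with $p_j(\lambda_k)\ge\epsilon$ w.p.1 for all $j,k$.
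3. Given $\mathcal F_k$, the single-run estimators are unbiased and have second moments at most $\sigma^2$.

**Assumption 2.**

1. There are $\bar\lambda^M\in\Lambda$ and $\mu>K_L>0$ such that $F(\bar\lambda^M)=0$ and $\langle F(\lambda),\lambda-\bar\lambda^M\rangle\le-\mu\|\lambda-\bar\lambda^M\|^2$ on $\Lambda$.
2. $\alpha_k=\alpha_0k^{-a}$ and $\beta_k=\beta_0k^{-b}$, where $\alpha_0,\beta_0>0$ and $\frac12<a<b\le1$.

**Remark 3.** These conditions follow from those of LLP. Their smoothness assumptions give the Lipschitz properties. We read their moment bounds as bounds on single runs, as their variance estimate $O(1/N)$ does. For fixed $N$, this is equivalent to bounding the batch moments.

LLP write $F=\nabla\hat L_M$, with $\hat L_M$ the sample objective. They assume an interior maximizer and a continuous Hessian with eigenvalues below $-K_L$. By compactness, these eigenvalues are at most $-\mu$ for some $\mu>K_L$. Integrating along a segment then gives Assumption 2.1.

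In the posterior case, the literal gradient of $\hat L_M$ has a further mean-zero term, coming from the explicit dependence of $q_\lambda$ on $\lambda$. Like LLP, we impose the assumptions on the field $F$ that the algorithm uses. The proofs are unchanged if that known term is added to $S$.

Under Assumption 1, $h$ and $F$ are bounded and Lipschitz, and $S$ is affine in $D$ with bounded coefficients. We fix a Lipschitz constant $L$ for $h$ and $F$, large enough that for all $\lambda\in\Lambda$ and all $D$,

$$
\|S(\lambda,D)-F(\lambda)\|\le L\|D-h(\lambda)\|,\qquad 2\sigma^2(T+\|D\|^2)\le L\big(1+\|D-h(\lambda)\|^2\big). \tag{3}
$$

The two errors and their sizes are

$$
\zeta_k=D_k-h(\lambda_k),\qquad \psi_k=\lambda_k-\bar\lambda^M,\qquad x_k=\|\zeta_k\|_{\mathbb L^2},\qquad y_k=\|\psi_k\|_{\mathbb L^2}.
$$

### 4.1 $\mathbb L^1$ Convergence Rate

We begin with the rate, since it no longer depends on strong convergence. The proofs are in Appendix A.

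**Theorem 4.** *Let Assumptions 1 and 2 hold. Let $s>0$, with $s<\mu\beta_0$ if $b=1$. Then, for all $k,N\ge1$,*

$$
x_k+y_k\le C\Big(k^{-s}+\sqrt{\frac{\alpha_k}{N}}\Big).
$$

*The constant $C$ depends only on $s$, the step-size parameters, $\epsilon$, $\sigma$, $\mu$, $L$, $T$, $\operatorname{diam}\Lambda$ and a bound on $\|D_1\|$.*

The proof shows that $(x_k,y_k)$ never leaves a rectangle that shrinks at the target rate. Choosing $s=b-a$ recovers the main theorem of LLP.

**Corollary 5 (Faster convergence).** *Let Assumptions 1 and 2 hold.*

1. *If $b<1$, or if $b=1$ and $K_L\beta_0\ge1-a$, then (1) holds with constants independent of $N$.*
2. *If $b=1$ and $K_L\beta_0\ge\min\{1-a,a/2\}$, then (1) holds for each fixed $N$.*
3. *With no condition on $\beta_0$, $\mathbb E\|\zeta_k\|=O(\beta_k/\alpha_k)+O(\sqrt{\alpha_k/N})$ uniformly in $N$.*

Part 3 is the tracking bound of LLP, their Theorem 17. The outer sampling error is also easily added.

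**Remark 6.** Write $F=M^{-1}\sum_mf(u_m;\cdot)$ with i.i.d. $u_m$, and suppose Assumption 2.1 holds almost surely with a common $K_L$. Let the population optimizer $\bar\lambda\in\Lambda$ satisfy $\mathbb Ef(u;\bar\lambda)=0$ and $v=\mathbb E\|f(u;\bar\lambda)\|^2<\infty$. Assumption 2.1 at $\bar\lambda$ gives $K_L\|\bar\lambda-\bar\lambda^M\|\le\|F(\bar\lambda)\|$, so

$$
\mathbb E\|\bar\lambda^M-\bar\lambda\|\le K_L^{-1}\sqrt{v/M}.
$$

If the constants listed in Theorem 4 are uniform in $M$ and the outer samples, adding this to (1) gives the three-term bound of LLP's Theorem 20.

### 4.2 The Endpoint $b=1$

LLP state (1) for every $\beta_0>0$. The last step of their proof uses $\prod_{i\le k}(1-K_L\beta_i/2)=O(1/k)$, which for $b=1$ needs $K_L\beta_0\ge2$. Corollary 5 covers that range and more. The following example, proved in Appendix B, shows that the remaining cases are false.

**Proposition 7.** *Consider maximum likelihood estimation for $Y\sim\mathcal N(\theta,1)$, with $T=1$, $Y_1=0$, $\Lambda=[-1,1]$ and zero-variance estimators. The assumptions of LLP hold with $\bar\lambda^M=0$, $\mu=1$ and any $K_L\in(0,1)$. Let $b=1$, $\alpha_0\le1$ and $s>\beta_0$. Then there are an initial point and $c>0$ such that $\lambda_k\ge ck^{-s}$ for all large $k$.*

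For instance, take $\alpha_k=k^{-2/3}$, $\beta_k=1/(20k)$ and $(\lambda_1,D_1)=(\frac12,0)$. The error is at least $ck^{-1/10}$, whereas (1) asserts $O(k^{-1/3})$.

Both thresholds in Corollary 5 are exact. Let $\tau$ be either threshold and let $0<\kappa<\tau$. Choose $\kappa<\beta_0<s<\tau$ and $K_L=\kappa/\beta_0$. Then $K_L\beta_0=\kappa$, and the example violates the corresponding conclusion. For part 1, let $N\to\infty$, noting that the example does not depend on $N$.

### 4.3 Strong Convergence Results

The one-step inequalities behind Theorem 4 also handle general step sizes. The proof is in Appendix C.

**Theorem 8.** *Let Assumption 1 hold, with positive deterministic step sizes satisfying $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$ and $\beta_k=o(\alpha_k)$. Then $\zeta_k\to0$ w.p.1. If also Assumption 2.1 holds and $\sum\beta_k=\infty$, then $\lambda_k\to\bar\lambda^M$ w.p.1.*

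The first assertion is Theorem 4 of LLP. The second is their Theorem 6 under the concavity assumption of their rate analysis.

## 5 Conclusion

The NMTS rate follows from one induction on the pair of root-mean-square errors. The induction hypothesis itself controls the multiplicative noise and the motion of the score, so stability needs no separate proof. The projection enters only through nonexpansiveness. Because the slow contraction constant is preserved, the same argument reaches the exact step-size threshold at $b=1$.

## Appendix A. Proof of $\mathbb L^1$ Convergence

**Proof of Theorem 4.** By (2), $\|D_{k+1}\|_{\mathbb L^2}\le(1+\sigma\alpha_k)\|D_k\|_{\mathbb L^2}+\sigma\sqrt T\alpha_k$. So for each fixed $k$, both $x_k$ and $y_k$ are bounded uniformly in $N$. In Steps 1 and 2, $k$ is large enough that $\sigma\alpha_k\le1$ and $2\mu\beta_k\le1$.

*Step 1: the slow error.* Assumption 2.1 and $\|F(\lambda_k)\|\le L\|\psi_k\|$ give

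$$
\|\psi_k+\beta_kF(\lambda_k)\|^2\le(1-2\mu\beta_k+L^2\beta_k^2)\|\psi_k\|^2.
$$

The projection is nonexpansive and fixes $\bar\lambda^M$. Hence (3) and $\sqrt{1+z}\le1+z/2$ yield

$$
\|\psi_{k+1}\|\le(1-\mu\beta_k+L^2\beta_k^2)\|\psi_k\|+L\beta_k\|\zeta_k\|. \tag{4}
$$

*Step 2: the fast error.* The point $\lambda_{k+1}$ is $\mathcal F_k$-measurable. Therefore $\hat\zeta_k:=\mathbb E[\zeta_{k+1}\mid\mathcal F_k]$ has blocks

$$
(1-\alpha_kp_j(\lambda_k))\zeta_{k,j}+h_j(\lambda_k)-h_j(\lambda_{k+1}).
$$

Since $\epsilon\le p_j(\lambda_k)\le\sigma$ and $\|\lambda_{k+1}-\lambda_k\|\le\beta_k\|S(\lambda_k,D_k)\|$, we get

$$
\|\hat\zeta_k\|\le(1-\epsilon\alpha_k)\|\zeta_k\|+L\beta_k\big(L\|\zeta_k\|+\|F(\lambda_k)\|\big). \tag{5}
$$

Block $j$ of $\zeta_{k+1}-\hat\zeta_k$ is $\alpha_k$ times a centered average of $N$ conditionally independent copies of $G_1-G_2D_{k,j}$. Each copy has conditional second moment at most $2\sigma^2(1+\|D_{k,j}\|^2)$. Summing over blocks and using (3),

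$$
\mathbb E\big[\|\zeta_{k+1}-\hat\zeta_k\|^2\mid\mathcal F_k\big]\le L\alpha_k^2(1+\|\zeta_k\|^2)/N. \tag{6}
$$

The bias–variance identity and Minkowski's inequality now give

$$
x_{k+1}^2\le\big((1-\epsilon\alpha_k)x_k+L^2\beta_k(x_k+y_k)\big)^2+L\alpha_k^2\big(1/N+x_k^2\big). \tag{7}
$$

*Step 3: the induction.* Put $r_k=\max\{k^{-s},(Nk^a)^{-1/2}\}$. The sequence $k^sr_k=\max\{1,k^{s-a/2}/\sqrt N\}$ is nondecreasing, being constant when $s\le a/2$. Thus

$$
r_{k+1}\ge(1+1/k)^{-s}r_k\ge(1-s/k)r_k,\qquad \alpha_k/N\le\alpha_0r_k^2. \tag{8}
$$

We choose $R$, $k_0$ and $K$ in this order, all independent of $N$.

The limit of $s/(k\beta_k)$ is $0$ if $b<1$, and $s/\beta_0<\mu$ if $b=1$. Choose $R>0$ so that $\mu-L/R$ exceeds this limit.

Next choose $k_0>s$ so that, for $k\ge k_0$, Steps 1 and 2 apply and

$$
1-(\mu-L/R)\beta_k+L^2\beta_k^2\le1-s/k, \tag{9}
$$

$$
\big(1-\epsilon\alpha_k+L^2(1+R)\beta_k\big)^2+\epsilon\alpha_k+L\alpha_k^2\le(1-s/k)^2. \tag{10}
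$$

Inequality (9) holds eventually by the choice of $R$. Inequality (10) holds eventually because its left side is $1-\epsilon\alpha_k+o(\alpha_k)$ and its right side is $1-o(\alpha_k)$.

Finally, choose $K\ge\sqrt{L\alpha_0/\epsilon}$ so large that

$$
x_k\le Kr_k,\qquad y_k\le RKr_k \tag{11}
$$

for all $k\le k_0$ and all $N$. This is possible because $r_k\ge k^{-s}$.

Suppose (11) holds at some $k\ge k_0$. Taking $\mathbb L^2$ norms in (4), and then using (9) and (8),

$$
y_{k+1}\le RKr_k\big[1-(\mu-L/R)\beta_k+L^2\beta_k^2\big]\le RKr_{k+1}.
$$

By (8) and the choice of $K$, we have $L\alpha_k^2/N\le\epsilon\alpha_kK^2r_k^2$. So (7), (10) and (8) give

$$
x_{k+1}^2\le K^2r_k^2\Big[\big(1-\epsilon\alpha_k+L^2(1+R)\beta_k\big)^2+\epsilon\alpha_k+L\alpha_k^2\Big]\le K^2r_{k+1}^2.
$$

Hence (11) holds for all $k$, which proves the theorem. ∎

**Proof of Corollary 5.** We have $\mathbb E\|\psi_k\|\le y_k$, $K_L<\mu$ and $\beta_k/\alpha_k=(\beta_0/\alpha_0)k^{-(b-a)}$. Part 1 is therefore Theorem 4 with $s=b-a$. Part 2 is Theorem 4 with $s=\min\{1-a,a/2\}$.

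For part 3, take $s=b-a$ and run the induction for $x_k$ alone. Since $y_k\le\operatorname{diam}\Lambda$ and $\beta_k\le(\beta_0/\alpha_0)\alpha_kr_k$, a large $K$ ensures $L^2\beta_ky_k\le\frac14\epsilon\alpha_kKr_k$ for all $k$. The left side of (10) is then replaced by

$$
\big(1-\tfrac34\epsilon\alpha_k+L^2\beta_k\big)^2+\epsilon\alpha_k+L\alpha_k^2=1-\tfrac12\epsilon\alpha_k+o(\alpha_k).
$$

So (10) still holds for large $k$, and (9) is not needed. ∎

## Appendix B. Proof of the Lower Bound

**Proof of Proposition 7.** Let $\varphi$ be the standard normal density. The estimators are $G_2=\varphi(\lambda)$ and $G_1=-\lambda\varphi(\lambda)$, and $F(\lambda)=-\lambda$. With $e_k=-D_k$ and $\gamma_k=\alpha_k\varphi(\lambda_k)\in(0,1)$, recursion (2) reads

$$
\lambda_{k+1}=\Pi_\Lambda(\lambda_k-\beta_ke_k),\qquad e_{k+1}=(1-\gamma_k)e_k+\gamma_k\lambda_k.
$$

Put $\rho=s/\beta_0>1$ and $Q=\{(\lambda,e):0<\lambda\le1,\ 0\le e\le\rho\lambda\}$. Choose $k_1>s$ such that $\rho^2\beta_k\le(\rho-1)\alpha_k\varphi(1)$ for all $k\ge k_1$.

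If $k\ge k_1$ and $(\lambda_k,e_k)\in Q$, then the projection is inactive and $(1-s/k)\lambda_k\le\lambda_{k+1}\le\lambda_k$. Moreover,

$$
0\le e_{k+1}\le\big(\rho-(\rho-1)\gamma_k\big)\lambda_k\le\rho(1-\rho\beta_k)\lambda_k\le\rho\lambda_{k+1}.
$$

So a trajectory that lies in $Q$ at time $k_1$ stays there, and

$$
\lambda_k\ge\lambda_{k_1}\prod_{i=k_1}^{k-1}(1-s/i)\ge ck^{-s}.
$$

It remains to find such a trajectory. Each one-step map fixes the origin and is smooth near it. Its Jacobian determinant there is $1-\alpha_k\varphi(0)+\alpha_k\beta_k\varphi(0)>0$. By the inverse function theorem, the image of the first $k_1-1$ steps contains a neighborhood of the origin, and hence a point of $Q$.

In the numerical instance of Section 4.2, we can take $\rho=2$ and $k_1=1$, because $\varphi(1)>1/5$. ∎

## Appendix C. Proof of Strong Convergence

**Proof of Theorem 8.** We use a supermartingale argument in the manner of Robbins and Siegmund (1971). Inequalities (5) and (6) need only Assumption 1 and $\sigma\alpha_k\le1$.

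Fix $\delta>0$, and let $g(z)=(\|z\|-\delta)_+$ be the distance from $z$ to the ball of radius $\delta$ about the origin. Since $F$ is bounded and $\beta_k=o(\alpha_k)$, inequality (5) gives, beyond a deterministic index,

$$
\|\hat\zeta_k\|\le(1-\tfrac12\epsilon\alpha_k)\|\zeta_k\|+\tfrac12\epsilon\alpha_k\delta,\qquad\text{and so}\qquad g(\hat\zeta_k)\le(1-\tfrac12\epsilon\alpha_k)g(\zeta_k).
$$

Put $U_k=g(\zeta_k)^2$. Bound $g(\zeta_{k+1})$ by the distance from $\zeta_{k+1}$ to the point of the ball nearest $\hat\zeta_k$. That point is $\mathcal F_k$-measurable, so for large $k$ inequality (6) yields

$$
\mathbb E[U_{k+1}\mid\mathcal F_k]\le g(\hat\zeta_k)^2+L\alpha_k^2(1+2\delta^2+2U_k)\le(1-\tfrac14\epsilon\alpha_k)U_k+c\alpha_k^2,
$$

where $c=L(1+2\delta^2)$.

Thus $U_k+c\sum_{i\ge k}\alpha_i^2$ is eventually a nonnegative supermartingale, and $U_k$ converges w.p.1. Taking expectations and summing gives $\mathbb E\sum\alpha_kU_k<\infty$. Since $\sum\alpha_k=\infty$, the limit is zero. Taking $\delta=1/n$ for all $n$ shows that $\zeta_k\to0$ w.p.1.

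On any such path and for any $\delta>0$, inequality (4) eventually gives $\|\psi_{k+1}\|\le(1-\frac12\mu\beta_k)\|\psi_k\|+\frac12\mu\beta_k\delta$. Hence $g(\psi_{k+1})\le(1-\frac12\mu\beta_k)g(\psi_k)$. Since $\sum\beta_k=\infty$ and $\delta$ is arbitrary, $\psi_k\to0$. ∎
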